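\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Remote Estimation of Discrete-State Sources Without Acknowledgments: Exponential Back-Off and the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider remote estimation of a discrete-state source when each error is penalized by a power of its age, as in the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA), and the sensor receives no acknowledgments. Packets cost $\lambda$ and are erased independently with probability $p_f$, and an erasure looks like silence. For a finite Markov source, positive powers, and a receiver that holds its latest packet, we show that either a constant estimate is optimal or an optimal policy repeats the current state with exponential back-off. For linear ages, the ratio of successive retransmission ages tends to $1/p_f$. We also give a closed-form schedule with an explicit optimality gap. We then prove a converse that covers every causal encoder and receiver. For a slowly changing binary source with linear ages, the minimum cost per alarm is $4\lambda\ln n/\ln(1/p_f)+O(1)$, where $n$ is the shorter of the two mean sojourn times. With acknowledgments it is $O(1)$. Finally, for the hold receiver, we give a randomized back-off that uses no source model. On every source sequence it is within a constant factor of the best acknowledgment-free transmission pattern chosen in hindsight. The factor depends only on $p_f$ and the largest power.
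\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{emantics-aware} estimation lets a sensor in a networked control system spend its energy on the errors that matter. Luo and Pappas~\cite{LP1} made this precise for alarms. They charged missed and false alarms by how long they last, through the AoMA and the AoFA, and proved that a switching policy is optimal: the sensor transmits once the current error is old enough. Similar policies are known for larger alphabets and nonlinear penalties~\cite{LP2,LP3} and for the Age of Incorrect Information~\cite{Maatouk,Cosandal}.

These policies are driven by the current error, which the sensor knows only because packets are acknowledged. Transmit-only sensors and multicast alarm systems have no acknowledgments (ACKs). The GOOSE service in substations~\cite{GOOSE} and the Trickle protocol in sensor networks~\cite{Trickle} instead repeat an announcement at growing intervals. Soft-state protocols let it expire unless it is refreshed~\cite{Ji}. This leads to two questions.
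\begin{quote}\itshape
What replaces the switching policy when the sensor cannot tell whether the receiver is wrong? How much is an acknowledgment worth?
\end{quote}

Imperfect feedback has been studied for Kalman filtering~\cite{Nourian} and for the Age of Information~\cite{Banerjee}, where the cost does not depend on the observed values of the source. In pull-based estimation~\cite{Zanni} the scheduler is uncertain about the source, but it knows the estimate. Here the situation is reversed.

The closest studies are~\cite{LP1}, whose cost we adopt, and the work of Planchon et al.~\cite{Planchon}. The latter gives conditions under which the receiver's actions, observed by the transmitter, can stand in for ACKs. It notes that the general problem with a missing backward channel is unsolved. Our sensor observes nothing about the receiver. To our knowledge, neither the optimal policy nor the minimum cost was known in this setting.

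Our contributions are as follows. Throughout, erasures are i.i.d.\ and penalties are powers of the age.

(1) For a finite Markov source and a hold receiver, either a constant estimate is optimal or exponential back-off is (Theorem~\ref{th:structure}). The back-off is caused by the lasting impact of errors: if the penalty does not grow with age, boundedly many repetitions per sojourn are optimal. A closed-form schedule is optimal up to an explicit factor, which tends to one for slow sources with comparable sojourn times (Theorem~\ref{th:closed}).

(2) For the hold receiver, a single randomized back-off is within a constant factor of the best ACK-free pattern on every source sequence, over any alphabet (Theorem~\ref{th:universal}).

(3) We bound from below the cost of \emph{every} ACK-free system, including those that signal through timing or silence and those that change the estimate only to reset the age (Theorem~\ref{th:limit}). For slow Markov sources the bound is tight up to $O(1)$ per state change in two cases: binary sources with growing penalties, and any alphabet with comparable sojourn times. In the second case the closed-form back-off attains it. ACKs therefore reduce the cost by an unbounded factor.

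Several tools are borrowed. The existence proof uses concavity and vanishing discount~\cite{Platzman,HL}. Theorem~\ref{th:universal} adapts the coin-flipping rule for page migration~\cite{Westbrook,RS} to a tree that describes what the receiver may hold. The converse starts from the classical observation that all packets may be erased. Energy gains from feedback for a single message appear in~\cite{PPV}.

\textit{Organization:} Sections~\ref{sec:model} and~\ref{sec:problem} set up the problem. Section~\ref{sec:structure} treats the hold receiver and Section~\ref{sec:limit} treats general systems. Section~\ref{sec:numerical} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
\subsection{Remote Estimation Model}
\subsubsection{Source}
Except in Section~\ref{sec:arbitrary}, $\{X_t\}_{t\ge1}$ is a stationary irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $Q$ and stationary law $\nu$. We assume $q_x:=1-Q_{x,x}\in(0,1)$ for all $x$.

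A \emph{sojourn} is a maximal interval on which the source is constant. The \emph{sojourn age} $\delta_t$ is the position of slot $t$ in its sojourn, starting from $1$. Write
\[
n_x=\frac1{q_x},\quad n=\min_x n_x,\quad r_x=\nu_xq_x,\quad R=\sum_x r_x .
\]
Sojourns in $x$ have mean length $n_x$ and begin at rate $r_x$, and $R$ is the rate of state changes.

\subsubsection{Channel}
Each packet is delivered within its slot with probability $p_s\in(0,1)$ and erased with probability $p_f=1-p_s$, independently of everything else. There is no feedback. As in~\cite{LP3}, the receiver cannot distinguish an erasure from silence.

\subsubsection{Sensor and Receiver}
The sensor chooses $A_t\in\{0,1\}$ from $X_{1:t}$ and an independent random seed, and it sends a packet in slot $t$ if $A_t=1$. This is the timing of~\cite{LP3}. Remark~\ref{rem:delay} covers the one-slot action delay of~\cite{LP1}. We consider two classes of systems.
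\begin{itemize}
\item In a \emph{hold system}, the packet contains $X_t$, and the estimate $\hat X_t$ is the latest delivered value. Before the first delivery it is a blank symbol $\bot\notin\mathcal X$.
\item In a \emph{general system}, the packet is any function of $X_{1:t}$ and the seed. The estimate is any function of the seed and of the channel outputs up to time $t$, including their arrival times.
\end{itemize}

\subsection{Age Processes and Performance Measure}
Let $\Delta_t=0$ if $\hat X_t=X_t$. Otherwise, let $\Delta_t$ be the number of consecutive slots, up to and including $t$, in which the pair $(X,\hat X)$ has had its present value~\cite{LP2}. The error cost is $f_{X_t}(\Delta_t)$, where $f_x(0)=0$ and
\[
f_x(\delta)=\beta_x\delta^{\alpha_x}\quad(\delta\ge1),\qquad \beta_x>0,\ \alpha_x\ge0 .
\]
The weighted AoMA and AoFA of~\cite{LP1} are the case $\mathcal X=\{0,1\}$, $\alpha_0=\alpha_1=1$, $\beta_1=\beta$, $\beta_0=1-\beta$, with $p=q_0$ and $q=q_1$. The case $\alpha_x=0$ is a weighted Hamming distortion. Put $\alpha=\max_x\alpha_x$ and $\beta_{\min}=\min_x\beta_x$.

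\subsection{System Dynamics}
In a hold system, the estimate can be wrong only if nothing has been delivered in the current sojourn. Hence $\Delta_t=\delta_t$ whenever it is wrong.

Let $b$ be the law of the held value given the sensor's information. After $k$ transmissions in state $x$, it becomes
\[
b^{x,k}=p_f^k\,b+(1-p_f^k)\,e_x ,
\]
where $e_x$ is the point mass at $x$.

During a sojourn the sensor learns only that the sojourn continues. Given its past and its seed, it therefore follows a \emph{schedule} $\mathbf k=(k_\delta)_{\delta\ge0}$. Here $k_\delta$ counts the packets sent up to age $\delta$, so $k_0=0$ and $k_\delta-k_{\delta-1}\in\{0,1\}$.

The length $\Lambda$ of a sojourn in $x$ is geometric with mean $n_x$. Suppose that each packet costs $\lambda>0$ and that the sojourn starts with $z=1-b(x)$. Its expected cost is then
\begin{equation}\label{eq:J}
J_x(z,\mathbf k)=\sum_{\delta\ge1}(1-q_x)^{\delta-1}\Big[\lambda q_xk_\delta+zf_x(\delta)p_f^{k_\delta}\Big],
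\end{equation}
where the terms containing $\lambda$ add up to $\lambda\E k_\Lambda$.

\section{Problem Formulation and Analysis}\label{sec:problem}
\subsection{Problem Formulation}
The average cost of a system is
\[
\cL=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[f_{X_t}(\Delta_t)+\lambda A_t\big].
\]
Let $\cL^*$ be its infimum over hold systems and $\cL^*_{\rm gen}\le\cL^*$ its infimum over general systems.

The best constant estimate has cost
\[
\cL_0=\min_j\sum_{x\ne j}r_x\sum_{\delta\ge1}(1-q_x)^{\delta-1}f_x(\delta).
\]
A hold system achieves $\cL_0$ by transmitting only at the first, second, fourth, eighth, \ldots\ slot spent in the minimizing state. Hence $\cL^*\le\cL_0$.

Unless stated otherwise, $C$, $c$, $n_0$ and the constants in $O(\cdot)$ depend only on $\lambda$, $p_f$, $\alpha$ and the smallest and largest $\beta_x$. They do not depend on $Q$. Define
\[
\mu=\frac{\lambda}{\ln(1/p_f)} .
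\]
Taking logarithms in $1+Y/\mu\le p_f^{-k}(1+p_f^kY/\mu)$ gives
\begin{equation}\label{eq:key}
\lambda k+p_f^kY\ \ge\ \mu\ln(1+Y/\mu),\qquad k,Y\ge0 .
\end{equation}

\subsection{Two Reference Policies}
\begin{proposition}\label{pr:ref}
(i) If ACKs were available, a hold system could achieve $\cL\le CR$.

(ii) Let $k_\delta=\min\{\delta,\lceil(\alpha_x+1)\ln n_x/\ln(1/p_f)\rceil\}$. Then
\[
J_x(1,\mathbf k)\le\mu(\alpha_x+1)\ln n_x+C .
\]
\end{proposition}
\begin{IEEEproof}
For (i), send each new state until it is acknowledged. This costs at most $\lambda/p_s+\sum_\delta f_x(\delta)p_f^\delta$ per sojourn. For (ii), use $p_f^{k_\delta}\le p_f^\delta+n_x^{-\alpha_x-1}$ and $\sum_\delta(1-q_x)^{\delta-1}f_x(\delta)\le Cn_x^{\alpha_x+1}$ in~\eqref{eq:J}.
\end{IEEEproof}

\section{Structural Results of the Optimal Policy}\label{sec:structure}
\subsection{Optimality of Exponential Back-Off}
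The problem is partially observed and has unbounded costs. Moreover, the belief $b$ is never forgotten while the sensor is silent. The next result shows that an optimality equation holds whenever communication is useful.

\begin{proposition}\label{pr:acoe}
Suppose $\cL^*<\cL_0$. There is a bounded function $W(x,b)$, Lipschitz in $b$ for the total variation distance, such that
\begin{multline}\label{eq:acoe}
W(x,b)+\cL^*n_x=\min_{\mathbf k}\Big\{J_x(1-b(x),\mathbf k)\\
+\sum_{\delta\ge1}(1-q_x)^{\delta-1}\sum_{y\ne x}Q_{x,y}W(y,b^{x,k_\delta})\Big\}.
\end{multline}
Following a minimizing schedule in every sojourn is optimal.
\end{proposition}
\begin{IEEEproof}
(Sketch) Long silences are costly because $\cL^*<\cL_0$, and every transmission contracts the belief. Together these facts bound the discounted relative values uniformly. See Appendix~\ref{app:acoe}.
\end{IEEEproof}

Define
\[
\delta^*_x=\min\{\delta\ge1:\ p_f(1+1/\delta)^{\alpha_x}\le1\}.
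\]
Thus $\delta_x^*=1$ if $\alpha_x=0$, or if $\alpha_x=1$ and $p_f\le1/2$.

\begin{theorem}\label{th:structure}
Suppose $\cL^*<\cL_0$. There are an optimal policy and a constant $K$, which may depend on $Q$, with the following properties. Let the source be in state $x$ at sojourn age $\delta$. Let $z$ be the sensor's probability that the value held before this slot is not $x$.
\begin{enumerate}
\item[(i)] The sensor transmits if
\[
p_sz\,(f_x(\delta)-Kq_x)>\lambda q_x .
\]
\item[(ii)] The sensor is silent if $\delta\ge\delta^*_x$ and
\[
p_sz\,(f_x(\delta)+Kq_x)<\lambda q_x .
\]
\item[(iii)] If $\alpha_x>0$, the schedule contains infinitely many packets. If $z=z_0$ when the sojourn starts, the $k$th packet is scheduled at age
\[
\tau_k=(1+o(1))\left(\frac{\lambda q_x}{\beta_xp_sz_0\,p_f^{k-1}}\right)^{1/\alpha_x},\quad k\to\infty .
\]
In particular, $\tau_{k+1}/\tau_k\to p_f^{-1/\alpha_x}$. If $\alpha_x=1$, the formula holds with a bounded additive error.
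\item[(iv)] If $\alpha_x=0$, the number of packets per sojourn in $x$ is bounded.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(Sketch) Written in terms of the counts $k_\delta$, the objective in~\eqref{eq:acoe} separates over ages. Advancing one packet gives (i), and postponing one gives (ii). See Appendix~\ref{app:structure}.
\end{IEEEproof}

The single threshold per error type in~\cite{LP1} thus becomes a geometric sequence of thresholds. Each packet multiplies the probability of error by $p_f$. The next one is due when the penalty has grown by the factor $1/p_f$.

\subsection{A Closed-Form Schedule}
Setting $K=0$ and $z_0=1$ in Theorem~\ref{th:structure} suggests the counts
\begin{align*}
\kappa_x(\delta)&=\min\{k\ge0:\ p_sp_f^kf_x(\delta)\le\lambda q_x\},\\
\hat k_x(\delta)&=\min\{\delta,\kappa_x(\delta)\}.
\end{align*}
Let $c_x=J_x(1,\hat k_x)$ be given by the formula~\eqref{eq:J}. Put $c_{\max}=\max_xc_x$ and $\hat\cL=\sum_xr_xc_x$.

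\begin{theorem}\label{th:closed}
\begin{enumerate}
\item[(i)] For every source,
\[
\hat\cL\le\Big(1+\frac{c_{\max}}{n\beta_{\min}}\Big)\cL^* .
\]
\item[(ii)] If $2^\alpha p_f\le1$ or $n\ge n_0$, then each $\hat k_x$ is a schedule. Using it in every sojourn in $x$ gives $\cL\le\hat\cL$.
\item[(iii)] $|c_x-\mu(\alpha_x+1)\ln n_x|\le C$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The function $k\mapsto\lambda q_xk+f_x(\delta)p_f^k$ is convex, with forward difference $\lambda q_x-p_sp_f^kf_x(\delta)$. So $\hat k_x(\delta)$ minimizes it over the integers $0\le k\le\delta$. Hence every schedule satisfies
\begin{equation}\label{eq:zc}
J_x(z,\mathbf k)\ge zJ_x(1,\mathbf k)\ge zc_x .
\end{equation}

(i) Fix a hold system, and let $\epsilon_t$ be the sensor's probability that $\hat X_t\ne X_t$. A sojourn that begins at $t+1$ has $z\ge1-\epsilon_t$. Given the sensor's information at time $t$, a sojourn in $y\ne X_t$ begins with probability $Q_{X_t,y}$. By~\eqref{eq:zc} and the identity $\sum_{x\ne y}\nu_xQ_{x,y}=r_y$, the sojourns that begin in slots $2,\dots,T+1$ have expected cost at least
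\[
T\hat\cL-\frac{c_{\max}}n\sum_{t=1}^T\E\epsilon_t .
\]
The part of this cost incurred after slot $T$ is bounded in $T$. Also, $\beta_{\min}\E\epsilon_t$ is at most the expected error cost of slot $t$. Therefore $\cL\ge\hat\cL-c_{\max}\cL/(n\beta_{\min})$.

(ii) The function $\kappa_x$ is nondecreasing, and $\kappa_x(\delta+1)\le\kappa_x(\delta)+1$ for $\delta\ge\delta_x^*$. If $2^\alpha p_f\le1$, then $\delta_x^*=1$. If $n\ge n_0$, then $\kappa_x(1)\ge\delta_x^*$, so $\hat k_x(\delta)=\delta$ for $\delta\le\delta_x^*$. In both cases the increments of $\hat k_x$ are $0$ or $1$. Each sojourn in $x$ then costs at most $c_x$, because $z\le1$.

(iii) The upper bound follows from~\eqref{eq:zc} and Proposition~\ref{pr:ref}(ii). Applying~\eqref{eq:key} with $Y=n_xf_x(\delta)$ to each term of~\eqref{eq:J} gives
\[
c_x\ge\mu\,\E\ln\big(n_x\beta_x\Lambda^{\alpha_x}/\mu\big).
\]
Since $\Pr[\Lambda\le u]\le u/n_x$, we have $\E\ln\Lambda\ge\ln n_x-1$. This gives the lower bound.
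\end{IEEEproof}

If the $n_x$ are comparable, the closed-form schedule is therefore optimal up to a factor $1+O(\ln n/n)$. More generally, if $n\ge n_0$ and $\max_x\ln n_x\le\sqrt n$, then
\begin{equation}\label{eq:hold}
\cL^*=\mu\sum_xr_x(\alpha_x+1)\ln n_x+O(R).
\end{equation}

\subsection{Arbitrary Sources}\label{sec:arbitrary}
We now drop the source model. Restarting the back-off at every change is then wasteful. If long sojourns in one state are separated by single slots in another, it is better to ignore those slots and keep the confidence already built up. A sensor that has repeated a value many times should thus wait longer before contradicting it.

The following protocol does this. The sensor stores the last value $y$ that it sent and the number $j$ of consecutive packets that have carried it. Initially $j=0$. On observing $X_t=x$, it sets $i=j$ if $x=y$ and $i=0$ otherwise, and computes
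\begin{align*}
u_t&=f_x(\delta_t)\,p_f^{\,i},\\
d_t&=\lambda+\beta_xp_f^{\,i+1}+\ind\{x\ne y\}\sum_{l=1}^{j}(\lambda+\beta_yp_f^{\,l}).
\end{align*}
It then transmits with probability $\min\{1,u_t/d_t\}$.

\begin{theorem}\label{th:universal}
Let $S=\sum_{l\ge0}(1+l)^\alpha p_f^l$, and consider hold systems. Fix any sequence $x_1,\dots,x_T$ over any alphabet. Let $\mathrm{OPT}$ be the least expected total cost of a pattern $A_1,\dots,A_T$ chosen with knowledge of the whole sequence, but not of the erasures. The expected total cost of the protocol is at most
\[
\frac{4(1+S)}{p_s}\,\mathrm{OPT}.
\]
For linear ages, $S=1/p_s^2$.
\end{theorem}
\begin{IEEEproof}
(Sketch) The pairs $(y,j)$ form a weighted tree in which $d_t$ is the distance that a transmission moves the sensor. The distance to the optimal pattern serves as a potential. See Appendix~\ref{app:universal}.
\end{IEEEproof}

The factor does not depend on $\lambda$, the weights $\beta_x$, the alphabet or the horizon. By conditioning, the bound also holds for every random source that is independent of the channel and the seed.

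\section{Asymptotic Optimality Among All Systems}\label{sec:limit}
A general system has more options than a hold system. The sensor can send keep-alive packets so that silence becomes informative. The receiver can time out, or it can change its estimate for one slot to reset the age. The next theorem limits what any combination of these can achieve. Define
\[
\cL^\circ=\mu\ln n\sum_xr_x(\alpha_x+1).
\]

\begin{theorem}\label{th:limit}
Let $n\ge n_0$.
\begin{enumerate}
\item[(i)] For every source, $\cL^*_{\rm gen}\ge\cL^\circ-CR$.
\item[(ii)] If $\max_xn_x\le\varrho n$, the hold system of Theorem~\ref{th:closed} has cost at most $\cL^\circ+C(1+\ln\varrho)R$.
\item[(iii)] If the source is binary and $\alpha_0,\alpha_1>0$, then $\cL^*_{\rm gen}\le\cL^\circ+CR$, whatever the ratio $p/q$. Here $C$ may also depend on $\min\{\alpha_0,\alpha_1\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
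(Sketch) For (i), compare two continuations of the same past, with and without a change, when all packets are erased. The receiver behaves identically in both. Whatever it saves after a change is paid for when there is none. See Appendix~\ref{app:converse}. Part (ii) follows from Theorem~\ref{th:closed}(ii) and (iii). For (iii), the receiver lets the short-lived state expire gradually. See Appendix~\ref{app:timeout}.
\end{IEEEproof}

For a binary source, alarms occur at rate $r_0=r_1=pq/(p+q)$. Dividing by this rate gives the following.

\begin{corollary}\label{co:alarm}
Consider the AoMA and AoFA with $n=1/\max\{p,q\}\ge n_0$. The minimum cost per alarm is
\begin{enumerate}
\item[(i)] $O(1)$ with ACKs;
\item[(ii)] $4\mu\ln n+O(1)$ over all systems without ACKs;
\item[(iii)] $2\mu\ln\frac1{pq}+O(1)$ over hold systems without ACKs, provided that $\ln(1/\min\{p,q\})\le\sqrt n$.
\end{enumerate}
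\end{corollary}
\begin{IEEEproof}
Combine Proposition~\ref{pr:ref}(i), Theorem~\ref{th:limit} and~\eqref{eq:hold}.
\end{IEEEproof}

The leading terms depend on the exponents $\alpha_x$ but not on the weight $\beta$. When $p$ and $q$ are comparable, holding the latest packet loses only $O(1)$ per alarm. When alarms are much rarer than they are long, say $p=q^2$, it loses a factor tending to $3/2$.

\begin{remark}\label{rem:delay}
Theorem~\ref{th:limit}(i) and (iii) also hold with the action delay of~\cite{LP1}, in which a decision at time $t$ sends $X_{t+1}$ in slot $t+1$. Such a system is a general system, so (i) applies. For (iii), the bursts in Appendix~\ref{app:timeout} start one slot later. This replaces $p_f^\delta$ by $p_f^{\delta-1}$ and changes only the constants.
\end{remark}

\section{Numerical Results}\label{sec:numerical}
We evaluate the formulas for the AoMA and AoFA with $p=q=10^{-4}$, $\beta=0.5$, $p_s=0.9$ and $\lambda=8$. After each change, the closed-form schedule transmits at ages
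\[
1,\ 2,\ 3,\ 4,\ 18,\ 178,\ 1778,\ 17778,\ \dots
\]
It sends about $7$ packets per sojourn, and $c_x\approx60$. By Theorem~\ref{th:closed}, it is within about $1.2\%$ of the best hold system.

With ACKs, the policy of Proposition~\ref{pr:ref}(i) costs less than $9$ per sojourn. Removing the ACKs from a hold system therefore multiplies its cost by more than six in this example. On this channel, the factor in Theorem~\ref{th:universal} is below $10$.

\section{Conclusion}\label{sec:conclusion}
This paper studied the lasting impact of estimation errors when packets are not acknowledged. For the hold receiver, Theorems~\ref{th:structure} and~\ref{th:closed} showed that exponential back-off replaces the switching policy, and Theorem~\ref{th:universal} gave a guarantee that needs no source model. Theorem~\ref{th:limit} determined the minimum cost over all systems up to $O(1)$ per state change, for slow sources that have comparable sojourn times or are binary with growing penalties.

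Two questions remain open. The constant $K$ in Theorem~\ref{th:structure} is not explicit, so for fast sources the theorem does not fix the first few transmission ages. For three or more states with very different mean sojourn times, our bounds on $\cL^*_{\rm gen}$ need not match.

\appendices

\section{Proof of Proposition~\ref{pr:acoe}}\label{app:acoe}
Constants in this appendix may depend on $Q$, but not on the discount factor $\gamma\in(0,1)$. Time starts at $0$.

Let $V_\gamma(x,b)$ be the least discounted cost from the start of a sojourn in $x$ with belief $b$. Viewed sojourn by sojourn, this is a discounted problem with compact state and action spaces, continuous transitions and bounded continuous costs. It therefore has an optimal stationary deterministic policy~\cite{HL}, and
\begin{multline}\label{eq:disc}
V_\gamma(x,b)=\min_{\mathbf k}\sum_{\delta\ge1}\big(\gamma(1-q_x)\big)^{\delta-1}\Big[\lambda(k_\delta-k_{\delta-1})\\
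+(1-b(x))f_x(\delta)p_f^{k_\delta}+\gamma\sum_{y\ne x}Q_{x,y}V_\gamma(y,b^{x,k_\delta})\Big].
\end{multline}

Once its initial condition is fixed, a policy is a function of the source path. The cost of using that function with initial belief $b$ is affine in $b$, so $V_\gamma(x,\cdot)$ is concave. Let
\[
m_\gamma=\min V_\gamma,\qquad \Omega_\gamma=\max V_\gamma-m_\gamma ,
\]
and let $K_\gamma$ be the Lipschitz constant of $V_\gamma$ in $b$. All three are finite.

Put $\theta=(\cL_0-\cL^*)/3$. The upper limit of Abel means is at most that of Ces\`aro means. Hence
\begin{equation}\label{eq:abel}
\limsup_{\gamma\uparrow1}(1-\gamma)m_\gamma\le\cL^*,
\end{equation}
and we take $\gamma$ so close to $1$ that $(1-\gamma)m_\gamma\le\cL_0-2\theta$.

Let $T_i$ be the first slot of the $i$th sojourn, and let $F_i$ be the sum of $f_{X_t}(\delta_t)$ over its slots. Given the past at $T_i$, the law of $F_i$ is one of finitely many integrable laws.

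Under the optimal policy, let $\sigma\le\infty$ be the first slot of the first sojourn that begins after a transmission. Let
\[
D=\E\sum_{t<\sigma}\gamma^t ,
\]
and let $D_\gamma$ be the supremum of $D$ over initial conditions.

\textit{Step 1: $K_\gamma\le CD_\gamma$.}
Run the policy that is optimal for $b$ from the belief $b'$. After $N$ transmissions, the distance between the two beliefs has shrunk by the factor $p_f^N$. The two costs therefore differ by at most
\[
C\|b-b'\|\ \E\sum_i\gamma^{T_i}p_f^{N_i},
\]
where $N_i$ counts the transmissions before $T_i$. The terms with $T_i<\sigma$ contribute at most $D_\gamma$ to the expectation. At $\sigma$ the policy restarts, and at least one factor $p_f$ has been gained. So the expectation is at most $D_\gamma\sum_{l\ge0}p_f^l$.

\textit{Step 2: $D_\gamma\le C(1+\Omega_\gamma)$.}
Let $\tilde c_t=f_{X_t}(\delta_t)(1-b(X_t))$ be the cost of never transmitting. The chain is aperiodic and sojourns have geometric tails. Hence $\E\tilde c_t$ converges exponentially fast to a limit $L(b)\ge\cL_0$, uniformly in $b$ and in the initial state.

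It follows that $\E\sum_{t\ge0}\gamma^t(\tilde c_t-L(b))$ is bounded uniformly. The strong Markov property at $\sigma$ then gives
\[
\E\sum_{t<\sigma}\gamma^t\tilde c_t\ge\cL_0D-C .
\]

Before $\sigma$, the actual cost equals $\tilde c_t$ except in the sojourn that contains the first transmission. Choose $M$ so that $\E[F_i\ind\{F_i>M\}]\le\theta$ for a sojourn in any state. The discounted saving in the exceptional sojourn is at most
\[
M+\sum_{i:\,T_i<\sigma}\gamma^{T_i}F_i\ind\{F_i>M\},
\]
whose mean is at most $M+\theta D$. Consequently,
\[
V_\gamma(x,b)\ge(\cL_0-\theta)D-C-M+m_\gamma\E\gamma^\sigma .
\]
We also have $m_\gamma(1-\E\gamma^\sigma)=(1-\gamma)m_\gamma D\le(\cL_0-2\theta)D$. Subtracting $m_\gamma$ gives $\Omega_\gamma\ge\theta D-C-M$.

\textit{Step 3: $\Omega_\gamma$ and $K_\gamma$ are bounded.}
By concavity, $m_\gamma=V_\gamma(x^*,e_j)$ for some $x^*$ and $j$. We may take $j\ne\bot$, because the blank estimate is always wrong.

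From any initial condition, transmit in the first $k$ slots spent in $j$ and in no others. Then wait until a sojourn in $x^*$ begins. This has expected cost at most a constant $C_k$, and it brings the belief within $p_f^k$ of $e_j$. By Steps~1 and~2,
\[
\Omega_\gamma\le C_k+p_f^kK_\gamma\le C_k+Cp_f^k(1+\Omega_\gamma).
\]
Choosing $k$ with $Cp_f^k\le1/2$ bounds $\Omega_\gamma$, and hence $K_\gamma$.

\textit{Step 4: The limit.}
By the Arzel\`a--Ascoli theorem and~\eqref{eq:abel}, there is a sequence $\gamma\uparrow1$ along which $V_\gamma-m_\gamma\to W$ uniformly and $(1-\gamma)m_\gamma\to g\le\cL^*$. The limit $W$ is bounded and Lipschitz.

Replacing $V_\gamma$ by $V_\gamma-m_\gamma$ in~\eqref{eq:disc} adds $-(1-\gamma)m_\gamma$ inside the bracket. The series converge uniformly in $\mathbf k$. In the limit we obtain~\eqref{eq:acoe} with $g$ in place of $\cL^*$. The minimum is attained by compactness.

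Now follow minimizing schedules. At the starts of sojourns, the accumulated cost, minus $g$ times the elapsed time, plus $W$, is a martingale. Stop it at the first sojourn that begins after slot $T$. The expected cost up to $T$ is then at most $gT+C$. Thus $\cL\le g\le\cL^*$, so $g=\cL^*$ and the policy is optimal.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:structure}}\label{app:structure}
Let $K$ be the Lipschitz constant of $W$. Fix $(x,b)$, and put $z_0=1-b(x)$. We have $z_0>0$, since the blank symbol keeps positive probability.

The objective in~\eqref{eq:acoe} equals $\sum_\delta(1-q_x)^{\delta-1}G_\delta(k_\delta)$, where
\[
G_\delta(k)=\lambda q_xk+z_0f_x(\delta)p_f^k+\sum_{y\ne x}Q_{x,y}W(y,b^{x,k}).
\]
The distance between $b^{x,k}$ and $b^{x,k+1}$ is $p_sz_0p_f^k$. Hence
\begin{equation}\label{eq:marg}
G_\delta(k)-G_\delta(k+1)=p_sz_0p_f^k\big(f_x(\delta)+\xi_k\big)-\lambda q_x
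\end{equation}
for some $\xi_k$ with $|\xi_k|\le Kq_x$. Take a minimizing schedule and an age $\delta$. Put $k=k_{\delta-1}$, so that $z=z_0p_f^k$.

\textit{Part (i):} Suppose that the inequality in (i) holds and the sensor is silent at $\delta$. Let $\delta'\le\infty$ be its next transmission age. Raise $k_l$ from $k$ to $k+1$ for $\delta\le l<\delta'$. The result is a schedule. Since $f_x$ is nondecreasing, \eqref{eq:marg} shows that every modified term strictly decreases. This contradicts minimality.

\textit{Part (ii):} Suppose that the conditions in (ii) hold and the sensor transmits at $\delta$. Let $\delta'\le\infty$ be the first later age at which it is silent. Lower $k_l$ by one for $\delta\le l<\delta'$. The result is again a schedule. By~\eqref{eq:marg}, $G_l$ changes by at most
\[
p_sz\,p_f^{\,l-\delta}\big(f_x(l)+Kq_x\big)-\lambda q_x .
\]
This is negative at $l=\delta$. It is nonincreasing in $l$, because $p_ff_x(l+1)\le f_x(l)$ for $l\ge\delta_x^*$. This again contradicts minimality.

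\textit{Part (iii):} Since $f_x$ is unbounded, (i) forces infinitely many transmissions. Let
\[
Y_k=\frac{\lambda q_x}{p_sz_0p_f^{k-1}},\qquad a_k^\pm=\Big(\frac{(Y_k\pm Kq_x)^+}{\beta_x}\Big)^{1/\alpha_x}.
\]
By (ii), $\tau_k\ge a_k^-$ for all $k\ge\delta_x^*$.

For the upper bound, let packet $l\le k$ be the first one in the block of consecutive transmissions that contains packet $k$. Either $\tau_l=1$, or the sensor is silent at age $\tau_l-1$. In both cases $\tau_l\le1+a_l^+$, using (i) in the second. Therefore
\[
\tau_k\le1+\max_{l\le k}\{a_l^++k-l\}.
\]
The increments of $a_l^+$ tend to infinity, so for large $k$ the maximum is attained at $l=k$. Thus $a_k^-\le\tau_k\le1+a_k^+$ for large $k$, which gives all the claims in (iii).

\textit{Part (iv):} Here $\delta_x^*=1$. By (ii), no further packet is sent once $p_sp_f^k(\beta_x+Kq_x)<\lambda q_x$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:universal}}\label{app:universal}
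\textit{The tree.}
Form a tree with one ray $(y,1),(y,2),\dots$ for each symbol $y$. All rays are attached to a common root, which we also denote by $(y,0)$. The edge from $(y,l-1)$ to $(y,l)$ has length $\lambda+\beta_yp_f^l$.

A sensor sits at $(y,j)$ if the longest constant suffix of its packets consists of $j$ copies of $y$. It starts at the root. Its \emph{level} in slot $t$ is $j$ if $y=x_t$, and $0$ otherwise. A transmission from level $i$ moves it to $(x_t,i+1)$. For the protocol, the length of this move is $d_t$.

Suppose that the level is $i$ after the decision in slot $t$. Then
\begin{equation}\label{eq:sandwich}
p_sp_f^i\le\Pr[\hat X_t\ne x_t]\le p_f^i .
\end{equation}
Indeed, an error requires the last $i$ packets to be erased. An error does occur if, in addition, the preceding packet is delivered or does not exist.

\textit{The optimal pattern.}
Let it send $N^*$ packets and have level $i_t^*$ after its decision in slot $t$. Put
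\[
h_t=f_{x_t}(\delta_t)p_f^{i_t^*},\qquad H=\sum_th_t .
\]
By~\eqref{eq:sandwich}, $\mathrm{OPT}\ge p_sH+\lambda N^*$.

A transmission in slot $t$ traverses exactly one edge away from the root, of length at most $\lambda+h_t$. The total movement toward the root is at most the total movement away from it. So the pattern travels a distance of at most $2\lambda N^*+2H$.

\textit{The potential.}
Let $v_t=\min\{u_t,d_t\}$, so that the protocol transmits with probability $v_t/d_t$. Consider the distance between the protocol and the pattern, which is initially zero. In each slot, let the pattern move first. Let $i$ be the protocol's level before its decision.
\begin{itemize}
\item If $i_t^*>i$, then $(x_t,i+1)$ lies on the path from the protocol to the pattern. The protocol's move reduces the distance by $v_t$ in expectation.
\item If $i_t^*\le i$, then $h_t\ge u_t\ge v_t$. The protocol's move increases the distance by at most $v_t$ in expectation.
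\end{itemize}
In both cases the expected change is at most $2h_t-v_t$. Since the distance is nonnegative,
\begin{equation}\label{eq:pot}
\E\sum_tv_t\le4H+2\lambda N^*\le\frac4{p_s}\,\mathrm{OPT}.
\end{equation}

\textit{The cost of the protocol.}
The expected packet cost of slot $t$ is $\E[\lambda v_t/d_t]\le\E v_t$.

For the error cost, condition on the protocol's decisions and use~\eqref{eq:sandwich}. Call slot $t$ \emph{saturated} if $u_t>d_t$. An unsaturated slot has error cost at most $u_t=v_t$.

Consider a maximal block of saturated slots within one sojourn in $x$. Let it begin in slot $t$, at age $\delta$ and level $i$. The protocol transmits throughout the block, so its error cost is at most
\[
\sum_{l\ge0}f_x(\delta+l)\,p_f^{\,i+l+1}.
\]
\begin{itemize}
\item If $\delta=1$, this is at most $S\beta_xp_f^{i+1}\le Sd_t=Sv_t$.
\item If $\delta>1$, slot $t-1$ is unsaturated and $v_{t-1}\ge f_x(\delta-1)p_f^i$. Since $f_x(\delta+l)\le(2+l)^\alpha f_x(\delta-1)$, the block costs at most $(S-1)v_{t-1}$.
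\end{itemize}
Each $v_t$ is thus charged with a total coefficient of at most $S$. The expected total cost is at most $(1+S)\E\sum_tv_t$, and~\eqref{eq:pot} completes the proof.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:limit}(i)}\label{app:converse}
Fix a general system. Let $m=\lfloor\theta n\rfloor$, where the constant $\theta\in(0,1/2]$ is chosen below. Take $n_0\ge2/\theta$, so that $m\ge\theta n/2$. The cost of a slot includes both its error cost and its packet cost.

\textit{Splitting the cost.}
For each $t\ge1$, define two quantities.
\begin{itemize}
\item Suppose that a sojourn of length $\Lambda$ begins at $t+1$. Let $P_t$ be the average, over $s\in\{1,\dots,m\}$, of the total cost of its first $\min\{s,\Lambda\}$ slots. If no sojourn begins at $t+1$, let $P_t=0$.
\item Let $B_t$ be $1/m$ times the total cost of those slots in $(t,t+m]$ that lie in the same sojourn as $t$.
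\end{itemize}
A slot of sojourn age $\delta$ has weight at most $(m-\delta+1)^+/m$ in $\sum_tP_t$. It has weight at most $\min\{\delta-1,m\}/m$ in $\sum_tB_t$. These two weights add up to one. Hence
\begin{equation}\label{eq:split}
\sum_{t=1}^T(P_t+B_t)\le\sum_{t=1}^{T+m}\big[f_{X_t}(\Delta_t)+\lambda A_t\big].
\end{equation}

Condition on the seed and on the source and channel up to time $t$, with $X_t=x$. Write $\E_t$ for the conditional expectation.

If nothing is delivered in $(t,t+m]$, the receiver's estimates in those slots form a sequence determined by this past. Call it the \emph{default sequence}, and let $j$ be the number of its entries that differ from $x$.

Because there is no feedback, the sensor's transmissions along any given continuation of the source are also determined by this past.

\textit{No change.}
With probability $(1-q_x)^m\ge1/2$, the source stays at $x$ for $m$ more slots. Suppose that the sensor then sends $k$ packets. With probability $p_f^k$ all are erased, and the receiver makes $j$ errors. By~\eqref{eq:key},
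\begin{equation}\label{eq:B}
\E_tB_t\ge\frac{\lambda k+p_f^k\beta_{\min}j}{2m}\ge\frac cm\ln(1+j),
\end{equation}
where $c=\tfrac12\min\{\mu,\beta_{\min}\}$.

\textit{A change to $y$.}
Fix $s$ and $\Lambda$, and put $s'=\min\{s,\Lambda\}$. At most $j$ of the first $s'$ entries of the default sequence differ from $x$. These entries therefore contain a block of $h\ge0$ consecutive values $x$, with
\[
1+h\ge\frac{s'}{1+j}.
\]

Suppose that the sensor sends $k'$ packets in these $s'$ slots. With probability $p_f^{k'}$ all are erased. The error $(y,x)$ then persists throughout the block, at a cost of at least
\[
Y=\frac{\beta_yh^{\alpha_y+1}}{\alpha_y+1}.
\]
The ratio $(1+Y/\mu)/(1+h)^{\alpha_y+1}$ is bounded below by a positive constant. By~\eqref{eq:key}, the expected cost of the $s'$ slots is at least
\[
\mu(\alpha_y+1)\big(\ln s'-\ln(1+j)\big)-C .
\]

Now let $s$ be uniform on $\{1,\dots,m\}$ and $\Lambda$ geometric with mean $n_y\ge m$. Then $\Pr[s'\le u]\le2u/m$, so $\E\ln s'\ge\ln m-2$. Hence
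\begin{multline}\label{eq:P}
\E_tP_t\ge\sum_{y\ne x}Q_{x,y}\big[\mu(\alpha_y+1)\ln m-C\big]\\
-q_x\mu(\alpha+1)\ln(1+j).
\end{multline}

\textit{Combining the bounds.}
Choose $\theta\le c/(\mu(\alpha+1))$. Since $q_x\le1/n$, we have $c/m\ge q_x\mu(\alpha+1)$. The right side of~\eqref{eq:B} therefore covers the last term of~\eqref{eq:P}.

Take expectations, and use $\sum_{x\ne y}\nu_xQ_{x,y}=r_y$ and $\ln m\ge\ln n-C$. This gives $\E[P_t+B_t]\ge\cL^\circ-CR$ for every $t$. The claim follows from~\eqref{eq:split}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:limit}(iii)}\label{app:timeout}
After relabeling, assume $q\ge p$, so that $n=1/q$. Define
\[
k_x=\Big\lceil\frac{(\alpha_x+1)\ln n}{\ln(1/p_f)}\Big\rceil,\qquad a=\lceil2\alpha_1\rceil+2 .
\]
Let $N=2^w$ be the power of two in $[n,2n)$. For $n\ge n_0$ we have $k_x+1<N$.

\textit{The system.}
The sensor sends the current state in the first $k_x$ slots of each sojourn in $x$. The receiver outputs $0$ if it has received nothing, or if its latest packet says $0$.

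Suppose instead that its latest packet says $1$ and arrived $\tau$ slots ago. For $i\ge0$, call the range $iaN<\tau\le(i+1)aN$ \emph{epoch} $i$. The receiver outputs $0$ if $\tau$ lies in some epoch $i$ and is a multiple of $2^{(w-i)^+}$. Otherwise it outputs $1$. Outputs of $0$ thus double in frequency from one epoch to the next. From epoch $w$ on, the output is always $0$.

The packets cost at most $\mu(\alpha_x+1)\ln n+\lambda$ per sojourn in $x$. It remains to bound the expected error cost of each sojourn by $C$. Note that $\Delta_t\le\delta_t$ always holds.

\textit{A sojourn in state $1$.}
The slots before its first delivery cost at most
\[
\sum_\delta(1-q)^{\delta-1}f_1(\delta)\big(p_f^\delta+n^{-\alpha_1-1}\big)\le C .
\]

After the first delivery we have $\tau<\delta_t$, and all further deliveries occur before $\tau$ reaches $N$. An epoch $i<w$ contains $a2^i$ outputs of $0$. Each follows a correct output, so each costs $\beta_1$. The sojourn reaches epoch $i$ with probability at most $(1-q)^{iaN}\le e^{-ai}$. These errors therefore cost at most $\beta_1a\sum_i2^ie^{-ai}\le C$.

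All remaining errors have $\delta_t>waN$. They cost at most
\[
\sum_{\delta>waN}(1-q)^{\delta-1}f_1(\delta)\le Ce^{-wa/2}n^{\alpha_1+1}\le C,
\]
because $w\ge\ln n$ and $a/2\ge\alpha_1+1$.

\textit{A sojourn in state $0$.}
Errors occur only before its first delivery. Those in the first $k_0$ slots cost at most $\sum_\delta f_0(\delta)p_f^\delta\le C$.

A later error requires all $k_0$ packets to be erased, which has probability at most $n^{-\alpha_0-1}$. In that case the timer $\tau$ is never reset during the sojourn. An error in epoch $i<w$ has age at most $2^{w-i}$, and there are no errors from epoch $w$ on. However long the sojourn lasts, these errors cost at most
\[
\sum_{i<w}aN\beta_0\,2^{(w-i)\alpha_0}\le CN^{\alpha_0+1},
\]
where we used $\alpha_0>0$. Their expected cost is therefore at most $C$.

Multiplying the two sojourn costs by the rates $r_0$ and $r_1$ gives $\cL\le\cL^\circ+CR$.\hfill\IEEEQED

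\begin{thebibliography}{99}
\bibitem{LP1} J.~Luo and N.~Pappas, ``Exploiting data significance in remote estimation of discrete-state Markov sources,'' arXiv:2406.18270, 2024.
\bibitem{LP2} J.~Luo and N.~Pappas, ``On the cost of consecutive estimation error: Significance-aware non-linear aging,'' arXiv:2410.03637, 2024.
\bibitem{LP3} J.~Luo and N.~Pappas, ``On the role of age and semantics of information in remote estimation of Markov sources,'' arXiv:2507.18514, 2025.
\bibitem{Maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, no.~5, 2020.
\bibitem{Cosandal} I.~Cosandal, S.~Ulukus, and N.~Akar, ``Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies,'' arXiv:2606.32010, 2026.
\bibitem{GOOSE} \emph{Communication Networks and Systems for Power Utility Automation, Part 8-1}, IEC Standard 61850-8-1.
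\bibitem{Trickle} P.~Levis, N.~Patel, D.~Culler, and S.~Shenker, ``Trickle: A self-regulating algorithm for code propagation and maintenance in wireless sensor networks,'' in \emph{Proc. USENIX NSDI}, 2004.
\bibitem{Ji} P.~Ji, Z.~Ge, J.~Kurose, and D.~Towsley, ``A comparison of hard-state and soft-state signaling protocols,'' in \emph{Proc. ACM SIGCOMM}, 2003.
\bibitem{Nourian} M.~Nourian, A.~S. Leong, and S.~Dey, ``Optimal energy allocation for Kalman filtering over packet dropping links with imperfect acknowledgments and energy harvesting constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~8, 2014.
\bibitem{Banerjee} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.
\bibitem{Zanni} M.~Zanni, M.~Assaad, and T.~Soleymani, ``Age of incorrect information for pull-based state estimation of general Markov sources,'' arXiv:2608.13248, 2026.
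\bibitem{Planchon} R.~Planchon, F.~Chiariotti, F.~Mason, A.~Zanella, and D.~G\"und\"uz, ``On the optimality of implicit feedback in Markov decision processes over imperfect links,'' arXiv:2611.06365, 2026.
\bibitem{Platzman} L.~K. Platzman, ``Optimal infinite-horizon undiscounted control of finite probabilistic systems,'' \emph{SIAM J. Control Optim.}, vol.~18, no.~4, 1980.
\bibitem{HL} O.~Hern\'andez-Lerma and J.~B. Lasserre, \emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer, 1996.
\bibitem{Westbrook} J.~Westbrook, ``Randomized algorithms for multiprocessor page migration,'' \emph{SIAM J. Comput.}, vol.~23, no.~5, 1994.
\bibitem{RS} P.~Raghavan and M.~Snir, ``Memory versus randomization in on-line algorithms,'' \emph{IBM J. Res. Develop.}, vol.~38, no.~6, 1994.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Minimum energy to send $k$ bits through the Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
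\end{thebibliography}
\end{document}
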